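# Spectra of Connected Individual-Free Counting Queries over $\mathcal{ALCHIQ}$ Knowledge Bases Are Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a counting query over a knowledge base collects the numbers of answers that the query has in the different models. Manière and Przybyłko showed that it is ultimately periodic for connected, individual-free queries, and posed the problem of computing it. For $\mathcal{ALCIF}$ ontologies, they left this open even for atomic queries. We solve the problem for all connected, individual-free counting conjunctive queries and for the larger logic $\mathcal{ALCHIQ}$. With number restrictions coded in unary, we compute the period in doubly exponential time and prove a matching hardness result. We also give an elementary bound on the point where periodicity starts. The finitely many values below that point are decidable, though we give no time bound for them. The main tool is a linear identity that expresses the count of an arbitrary finite structure as an integer combination of the counts of small pieces.

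## 1 Introduction

In ontology-mediated query answering, a knowledge base (KB) stands for all of its models. A counting conjunctive query (CCQ) therefore takes many values, one in each model. Most work on such queries over description logics (DLs) looks for bounds that hold in every model (Kostylev and Reutter 2015; Calvanese et al. 2020; Bienvenu, Manière, and Thomazo 2020, 2022).

Manière and Przybyłko (2025) proposed to describe the whole set of values, called the *spectrum*. If the CCQ is connected and individual-free, its spectrum is closed under addition. It then consists of a finite set and an arithmetic progression, and their Problem 1 asks to compute both. They give algorithms for one-atom queries in several proper fragments of $\mathcal{ALCIF}$. In all these cases the period is at most 1. Once the query has joins, larger periods occur even without functionality.

**Example 1.** Consider the $\mathcal{ALC}$ TBox with axioms $\top\sqsubseteq \mathsf A_1\sqcup\mathsf A_2\sqcup\mathsf A_3$ and $\mathsf A_i\sqcap\exists r.\mathsf A_i\sqsubseteq\bot$ for $i=1,2,3$. Count the triples satisfying $r(z_1,z_2)\wedge r(z_2,z_3)\wedge r(z_3,z_1)$. Models have no $r$-loops, so rotation splits the triples into classes of size three. Disjoint unions of triangles and points then show that the spectrum is $3\mathbb N\cup\{\infty\}$. Every tree-shaped model has count $0$.

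So unravelling does not preserve the period. Methods that count the instances of each type, which show that spectra of two-variable logic with counting are semilinear (Kopczyński and Tan 2015), do not see cyclic matches. Membership of a given number has been studied, without ontologies, as homomorphism reconstructibility (Böker et al. 2024; Gervens et al. 2026). A membership test is not enough either: however many multiples of 3 it finds, a much larger model might have a count that is not one. That model might also be infinite, or have elements of arbitrarily large degree.

**Contributions.** We prove the following for $\mathcal{ALCHIQ}$ KBs and connected, individual-free CCQs. The bounds assume unary coding of numbers.

- The spectrum is computable (Theorem 4). This solves Problem 1 for the entire class for which it was posed, including the open case of cardinality queries over $\mathcal{ALCIF}$.
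- The period is the same for all ABoxes that admit a finite count, and it is computable in doubly exponential time. Periodicity starts within a triply exponential distance of the minimum, independently of the data (Theorem 3).
- Whether some model has a finite count is decidable in 2ExpTime. This problem and the computation of the period are 2ExpTime-hard under Turing reductions, already for $\mathcal{ALCIF}$ (Theorems 3 and 5).

As a by-product, partially finite entailment, introduced and solved for the DL $\mathcal S$ by Gogacz et al. (2026), is 2ExpTime-complete for $\mathcal{ALCHIQ}$ and individual-free unions of conjunctive queries.

Section 3 replaces models having finitely many answers by finite graphs. It adapts the use of limit elements by Rudolph and Glimm (2010) and standard tools of finite model reasoning. The new argument is in Section 4. Every large graph has a few edges such that the alternating sum of the counts, over all ways of cutting these edges, is zero. The *group* generated by the counts is therefore determined by small graphs, and this group gives the period.

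Proofs that use only standard techniques are in the appendix.

## 2 Preliminaries

We write $\mathbb N^\infty$ for $\mathbb N\cup\{\infty\}$.

### 2.1 $\mathcal{ALCHIQ}$ and its fragments

A *role* is a role name or the inverse of one. Concepts are built from concept names using Boolean operations and restrictions ${\geq}j\,r.\mathsf C$ and ${\leq}j\,r.\mathsf C$, with $j$ in unary. These express $\exists r.\mathsf C$ and $\forall r.\mathsf C$. A *TBox* $\mathcal T$ is a finite set of concept inclusions and role inclusions. An *ABox* $\mathcal A$ is a finite set of assertions $\mathsf A(a)$ and $r(a,b)$, and a *KB* is a pair $\mathcal K=(\mathcal T,\mathcal A)$.

The fragment $\mathcal{ALCI}$ has no role inclusions and only the restrictions $\exists$ and $\forall$. The fragment $\mathcal{ALCIF}$ adds axioms $\mathsf C\sqsubseteq{\leq}1\,r.\mathsf D$. The semantics is standard (Baader et al. 2017). Models may be infinite, and individuals denote themselves. Satisfiability and conjunctive query (CQ) entailment are decidable for $\mathcal{ALCHIQ}$ (Glimm et al. 2008).

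### 2.2 Spectra of counting queries

A *CCQ* $q$ is a conjunction of concept and role atoms with a distinguished tuple $\bar z$ of $k\geq1$ *counting variables*. Its other variables are existential. An *answer* in $\mathcal I$ is the image of $\bar z$ under a homomorphism from $q$ to $\mathcal I$. The *count* $\#q^{\mathcal I}\in\mathbb N^\infty$ is the number of answers, and the *spectrum* is
$$\mathrm{Sp}_{\mathcal K}(q)=\{\#q^{\mathcal I}\mid\mathcal I\models\mathcal K\}.$$
We write $\mathrm{Sp}_{\mathcal T}(q)$ when the ABox is empty. (For $k=0$, the spectrum would be a subset of $\{0,1\}$, determined by satisfiability and entailment tests.)

**Throughout, $\mathcal T$ is an $\mathcal{ALCHIQ}$ TBox and $q$ is a connected CCQ without individuals.**

**Problem 1** (Manière and Przybyłko 2025). Given $\mathcal K$ and $q$, report that $\mathrm{Sp}_{\mathcal K}(q)$ is empty, or compute a finite $S\subseteq\mathbb N^\infty$ and $M,\alpha\in\mathbb N^\infty$ with $\mathrm{Sp}_{\mathcal K}(q)=S\cup\{M+j\alpha\mid j\in\mathbb N\}$.

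Disjoint unions of models of $\mathcal T$ are models of $\mathcal T$, and their counts add up. Hence
$$\mathrm{Sp}_{\mathcal K}(q)+\mathrm{Sp}_{\mathcal T}(q)\subseteq\mathrm{Sp}_{\mathcal K}(q)\subseteq\mathrm{Sp}_{\mathcal T}(q).\tag{1}$$
From now on, $\alpha$ denotes the greatest common divisor of the finite values in $\mathrm{Sp}_{\mathcal T}(q)$, with $\alpha=0$ if none is positive. We call it the *period*.

We fix $n=\max(2,|q|)$. *Exponential* means at most $2^{\mathrm{poly}(|\mathcal T|+|q|)}$, and similarly for *doubly* and *triply exponential*. Assertions whose predicate occurs in neither $\mathcal T$ nor $q$ are ignored, but their individuals are kept.

### 2.3 Schemas

A *schema* $\Sigma$ consists of:

- a finite set of *sorts*;
- a finite set of *labels*, with a fixed-point-free involution $\rho\mapsto\rho^-$;
- a set $\mathrm{dom}(\rho)$ of sorts for each label $\rho$;
- a subset of the labels, called *rigid*.

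A *graph* over $\Sigma$ has sorted vertices and edges $(u,\rho,v)$, where the sorts of $u$ and $v$ are in $\mathrm{dom}(\rho)$ and $\mathrm{dom}(\rho^-)$, respectively. We identify $(u,\rho,v)$ with $(v,\rho^-,u)$. Loops and pairs of parallel edges count as cycles. We write $|G|$ for the number of vertices of $G$.

A *port* of $u$ is a rigid label whose domain contains the sort of $u$. The *degree* of $\Sigma$ is the largest possible number of ports of a vertex. A graph is a *$\Sigma$-model* if each vertex $u$ has exactly one $\rho$-successor, written $u\cdot\rho$, for each of its ports $\rho$. Successors along non-rigid labels are not limited in number.

A *pattern* is a connected graph with at most $n$ edges. Over a schema of exponential size there are exponentially many patterns, up to isomorphism. A *match* is a homomorphism from a pattern. Its *image* is the subgraph obtained by choosing a target edge for each edge of the pattern. A *tree* is an acyclic pattern with a root. The *type* of a vertex $v$ is the set of trees having a match that sends the root to $v$.

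We equip schemas with a set $\mathcal F$ of *forbidden* patterns and a set $\mathcal Q$ of patterns with a distinguished $k$-tuple of vertices. A graph $G$ is *admissible* if no forbidden pattern has a match in it. Its *answers* are the images of the distinguished tuples under matches of members of $\mathcal Q$. Its *count* $\#G$ is the number of answers.

A schema $\Gamma$ *annotates* $\Sigma$ if its sorts and labels are those of $\Sigma$ with extra information attached. In that case we keep using patterns and trees over $\Sigma$, and homomorphisms ignore the extra information.

## 3 Finite presentations of models

We first reduce spectra to counts of finite graphs. In these graphs, some vertices are *real*, and any subgraph on real vertices describes an interpretation. A graph *contains* $\mathcal A$ if the individuals of $\mathcal A$ are real vertices and the subgraph they induce describes a model of $\mathcal A$.

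**Theorem 1.** *From $\mathcal T$ and $q$ one can compute, in doubly exponential time, a schema $\Sigma'$ of exponential size with pattern sets $\mathcal F',\mathcal Q'$, and a schema $\Gamma$ of exponential degree annotating $\Sigma'$, such that:*

*(a) For every ABox $\mathcal A$, the finite values of $\mathrm{Sp}_{(\mathcal T,\mathcal A)}(q)$ are exactly the counts of the non-empty finite admissible $\Gamma$-models containing $\mathcal A$.*

*(b) Across all $\Gamma$-models, finite or not, the type of a vertex depends only on its sort, and it consists of admissible trees.*

*(c) There is a $\Gamma$-model $B$ of triply exponential size in which every sort occurs and every cycle has length greater than $n$.*

We prove the theorem in three steps.

### 3.1 From TBoxes to schemas

The first step turns into ports the edges that serve as witnesses or are counted by an at-most restriction. At this stage every vertex is real.

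**Lemma 1.** *One can compute in exponential time a schema $\Sigma$ of polynomial degree, with pattern sets $\mathcal F,\mathcal Q$, such that each non-empty admissible $\Sigma$-model describes a model of $\mathcal T$ with the same domain and the same answers. Every model of $\mathcal T$ is described in this way, on the symbols of $\mathcal T$ and $q$.*

### 3.2 Folding infinite models

We now add *virtual* vertices, which stand for elements that may be copied freely. The sorts of $\Sigma'$ are triples $(s,\epsilon,\Pi)$, where $s$ is a sort of $\Sigma$, the flag $\epsilon$ is *real* or *virtual*, and $\Pi$ is a set of ports of $s$. For a virtual sort, $\Pi$ must contain every port $\rho$ such that $\rho^-$ is rigid. There are two kinds of labels.

- The *old* labels are those of $\Sigma$, with the same rigidity. The domain of a rigid $\rho$ consists of the sorts with $s\in\mathrm{dom}(\rho)$ and $\rho\notin\Pi$. The domain of a non-rigid $\rho$ consists of the real sorts with $s\in\mathrm{dom}(\rho)$.
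- Each rigid $\rho$ yields a new rigid label $\rho^{\downarrow}$, whose domain consists of the sorts with $\rho\in\Pi$. Its inverse is non-rigid, and its domain consists of the virtual sorts with $s\in\mathrm{dom}(\rho^-)$. An edge $(u,\rho^\downarrow,v)$ is a *link* from $u$ to $v$.

These definitions imply:

$(\ast)$ If $(v,\rho,u)$ is an old edge and $v$ is virtual, then $\rho$ is rigid, $\rho^-$ is not, and $u$ is real.

A pattern $L$ over $\Sigma'$ is *legal* if each vertex has at most one incoming link, the links form no directed cycle, and no $\rho^\downarrow$-link is followed by a $(\rho^-)^\downarrow$-link. Let $L^\flat$ be the pattern over $\Sigma$ obtained by replacing each sort $(s,\epsilon,\Pi)$ by $s$ and each $\rho^\downarrow$ by $\rho$. We define:

- $\mathcal F'$ as the set of legal $L$ such that $L^\flat$ is inadmissible or has an answer containing a virtual vertex;
- $\mathcal Q'$ as the set of pairs $(L,\bar x)$ where $L$ is legal and $\bar x$ is an answer of $L^\flat$ consisting of real vertices.

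**Lemma 2.** *For every non-empty finite admissible $\Sigma'$-model $P$, there is a non-empty admissible $\Sigma$-model $U$ that includes the real part of $P$ and has the same answers.*

*Proof.* The vertices of $U$ are the sequences $v_0\rho_1v_1\cdots\rho_lv_l$, with $l\geq0$, such that $v_0\in P$, $v_i=v_{i-1}\cdot\rho_i^\downarrow$ and $\rho_{i+1}\neq\rho_i^-$. A sequence $w$ takes the $\Sigma$-sort of its last vertex $\mathrm{last}(w)$. Links lead to virtual vertices, so the only sequence ending in a real vertex is that vertex itself. The graph $U$ has an edge $(w,\rho,w\rho v)$ for each sequence $w\rho v$. It also has an edge $(w,\rho,u)$ for each old edge $(\mathrm{last}(w),\rho,u)$ with $u$ real.

Let $\rho$ be a port of $w$, and let $\Pi$ be the set of ports recorded at $\mathrm{last}(w)$.

- If the last step of $w$ is $\rho^-$, then $\rho\in\Pi$, and the port is filled by the parent of $w$.
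- Otherwise, if $\rho\in\Pi$, it is filled by a child of $w$.
- If $\rho\notin\Pi$, it is filled by an old edge, whose target is real by $(\ast)$.

By $(\ast)$, the edges from copies of virtual vertices to a real vertex use no port of the latter. So each port is filled exactly once, and $U$ is a $\Sigma$-model.

Every connected subgraph of $U$ with at most $n$ edges is $L^\flat$ for a legal $L$ that $\mathrm{last}$ maps homomorphically to $P$. Since $P$ avoids $\mathcal F'$, the model $U$ is admissible, and each of its answers is a real tuple that is an answer of $P$.

Conversely, let $g$ match a legal $L$ in $P$. Send each vertex $x$ of $L$ to the $g$-image of the maximal path of links ending in $x$. This matches $L^\flat$ in $U$ and agrees with $g$ on real vertices. So every answer of $P$ is an answer of $U$. ∎

For the converse we use the idea of Rudolph and Glimm (2010): almost every element can be replaced by a limit of similar elements. We obtain the limits from an elementary extension.

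**Lemma 3.** *Let $G$ be an admissible $\Sigma$-model with finitely many answers, and let $R_0$ be a finite set of its vertices. There is a finite admissible $\Sigma'$-model $P$ with the same answers whose real part includes the subgraph induced by $R_0$.*

*Proof.* Enlarge $R_0$ so that it contains the image of one match for each answer. Let $G^*$ be an elementary extension of $G$ realizing all first-order 1-types with parameters in $G$. Then $G^*$ is an admissible $\Sigma$-model, and it has the same finitely many answers as $G$.

For $x,y\in G^*$, write $x\succeq_j y$ if the following holds for every word $w$ of at most $j$ rigid labels such that $y\cdot w$ is defined:

- $x\cdot w$ is defined and has the sort of $y\cdot w$;
- if $y\cdot w\in G$, then $x\cdot w=y\cdot w$;
- if $y\cdot w\notin R_0$, then $x\cdot w\notin R_0$.

This relation is reflexive and transitive. Moreover, $x\succeq_{j+1}y$ implies $x\cdot\rho\succeq_j y\cdot\rho$ for each port $\rho$ of $y$. For fixed $y$, the condition $x\succeq_n y$ is expressed by a formula $\varphi_y(x)$ with parameters in $G$ only.

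No element of $G^*$ satisfies all of
$$\{x\neq d\mid d\in G\}\cup\{\neg\varphi_y(x)\mid y\in G^*\setminus G\}.$$
By the choice of $G^*$, some finite subset is unsatisfiable in $G$, and hence in $G^*$. So there are finite sets $R$ and $W$, with $R_0\subseteq R\subseteq G$ and $W\subseteq G^*\setminus G$, such that every $x\in G^*\setminus R$ has a representative $\mathrm{rep}(x)\in W$ with $x\succeq_n\mathrm{rep}(x)$.

Let $P$ have real vertices $R$, with all edges of $G$ between them, and virtual vertices $W$. For $v\in R\cup W$, let $\Pi$ consist of the ports $\rho$ with $v\cdot\rho\notin R$. For $\rho\in\Pi$, add the link $(v,\rho^\downarrow,\mathrm{rep}(v\cdot\rho))$. For every other port, add the old edge $(v,\rho,v\cdot\rho)$. If $v\in W$ and $\rho^-$ is rigid, then $v\cdot\rho\notin G$, because otherwise $v=v\cdot\rho\cdot\rho^-$ would lie in $G$. Hence $P$ is a $\Sigma'$-model.

Let $g$ match a legal pattern $L$ in $P$. The links of $L$ form a forest, and we let $d(x)$ be the depth of $x$ in it. Define $g^*:L\to G^*$ by $g^*(x)=g(x)$ at roots, and by $g^*(y)=g^*(x)\cdot\rho$ along each link $(x,\rho^\downarrow,y)$. We claim that
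$$g^*(x)\succeq_{n-d(x)}g(x).$$
This is clear at roots. Along a link it follows from
$$g^*(y)=g^*(x)\cdot\rho\ \succeq_{n-d(y)}\ g(x)\cdot\rho\ \succeq_n\ \mathrm{rep}(g(x)\cdot\rho)=g(y).$$

Real vertices are roots, so $g^*$ agrees with $g$ on them and preserves the edges between them. Now let $(x,\rho,u)$ be an old edge with $x$ virtual. Then $d(x)<n$, since $L$ has at most $n$ edges, and $g(x)\cdot\rho=g(u)\in G$. The claim gives $g^*(x)\cdot\rho=g(u)=g^*(u)$. Thus $g^*$ matches $L^\flat$ in $G^*$. By the claim, it also sends virtual vertices outside $R_0$.

As $G^*$ is admissible and all its answers lie in $R_0^k$, we get $L\notin\mathcal F'$. So $P$ is admissible. The same map $g^*$ shows that each answer of $P$ is an answer of $G^*$, hence of $G$. Finally, each answer of $G$ has a match inside $R_0$, so it is an answer of $P$. ∎

### 3.3 Recording types

It remains to store types in sorts, in the manner of rolling-up (Horrocks and Tessaris 2000), and to discard the sorts that cannot be used.

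**Lemma 4.** *One can compute in doubly exponential time a schema $\Gamma_0$ of exponential degree annotating $\Sigma'$, in which every sort records a set of trees, such that:*

- *every $\Sigma'$-model can be annotated to become a $\Gamma_0$-model;*
- *erasing the annotations of a $\Gamma_0$-model gives a $\Sigma'$-model in which the type of each vertex is the recorded set.*

Call a sort *safe* if all its recorded trees are admissible. Call it *useful* if it occurs in a finite $\Gamma_0$-model having only safe sorts.

**Lemma 5.** *The useful sorts can be computed in doubly exponential time. Some $\Gamma_0$-model of triply exponential size uses exactly these sorts and has no cycle of length at most $n$.*

Let $\Gamma$ be the restriction of $\Gamma_0$ to the useful sorts. Every sort of a finite admissible $\Gamma_0$-model is safe, and therefore useful. So Lemmas 1–4 give (a), Lemma 4 gives (b), and Lemma 5 gives (c). This proves Theorem 1.

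## 4 Period of a spectrum

In this section, all graphs are over $\Gamma$, and $D$ is the degree of $\Gamma$. We assume that $\Gamma$ has a sort. Otherwise no model of $\mathcal T$ has a finite count, and $\alpha=0$.

A *fragment* is a finite graph in which each port has at most one successor. A port without a successor is *open*. For each rigid $\rho$ with non-empty domain, fix a sort $s_\rho\in\mathrm{dom}(\rho^-)$. Such a sort exists by Theorem 1(c).

The *completion* $X^+$ of a fragment $X$ is obtained by repeatedly filling every open port $\rho$ with an edge to a new vertex of sort $s_\rho$. It is a model, and it may be infinite. It consists of $X$ and one acyclic *tail* per open port of $X$, and the tail depends only on the label of that port. The *depth* of a vertex is its distance from $X$. At most $\Lambda|X|$ vertices have depth at most $2n$, where $\Lambda=(D+1)^{2n}$.

**Definition 1.** A fragment $X$ is *good* if $X^+$ is admissible. Its *boundary* $\partial X$ is the vector giving, for each rigid label, the number of open ports with that label. Its *value* $\mathrm{val}(X)$ is the number of answers of $X^+$ whose first entry has depth at most $n$. We set $\Phi(X)=(\partial X,\mathrm{val}(X))$.

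All entries of these answers have depth at most $2n$, so the value is finite. The vector $\Phi$ is additive under disjoint union, and a disjoint union is good exactly when its parts are. A finite admissible model $G$ is a good fragment with $\Phi(G)=(0,\#G)$.

Put
$$h=k+1,\qquad \kappa=k+n(n+1)^h,\qquad N=(2\Lambda)^k(h\kappa)^h.$$
The number $N$ is exponential.

**Theorem 2.** *Let $\mathbb L$ be the additive group generated by the vectors $\Phi(X)$, where $X$ ranges over the connected good fragments with at most $N$ edges. Then*
$$\{c\in\mathbb Z\mid(0,c)\in\mathbb L\}=\alpha\mathbb Z.$$

One inclusion is proved by cutting edges, and the other by closing fragments.

### 4.1 Cutting edges

For a set $Y$ of edges of $X$, let $X-Y$ be the fragment obtained by deleting them. The model $(X-Y)^+$ has all the vertices of $X^+$, together with new tails at the ports that have been opened. The next lemma says that these tails create no answers among the existing vertices.

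**Lemma 6.** *If $X$ is good, then so is $X-Y$. For any fragment $X$, an answer of $(X-Y)^+$ whose entries all belong to $X^+$ is an answer of $X^+$.*

*Proof.* Let $H$ be a connected subgraph of $(X-Y)^+$ with at most $n$ edges that contains a vertex of $X^+$. Suppose $H$ meets a new tail, attached at $v$. Then the part of $H$ in this tail, together with $v$ and the attaching edge, is a tree rooted at $v$. By Theorem 1(b), $v$ has the same type in both completions. So this tree has a match in $X^+$ that fixes $v$.

Doing this for each new tail gives a homomorphism from $H$ to $X^+$ that fixes the vertices of $X^+$. This proves the second statement. It also proves the first, since by Theorem 1(b) the image of a forbidden pattern cannot lie inside a tail. ∎

The following identity is the core of the paper. It needs no bound on the number of neighbours of a vertex.

**Lemma 7.** *Every fragment $X$ with more than $N$ edges has a set $J$ of $h$ edges such that*
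$$\sum_{Y\subseteq J}(-1)^{|Y|}\,\Phi(X-Y)=0.\tag{2}$$

*Proof.* Each deleted edge adds a fixed vector to the boundary. Since $h\geq2$, the boundary part of (2) therefore holds for every $J$. Isolated vertices of $X$ contribute a constant, which cancels, so we assume there are none. Let $E$ be the set of edges and $m=|E|$. Then $|X|\leq2m$.

All vertices of the completions $(X-Y)^+$ occur in $(X-E)^+$, at the same depth. A *candidate* is a $k$-tuple of vertices of $(X-E)^+$ of depth at most $2n$, whose first entry has depth at most $n$. There are at most $(2m\Lambda)^k$ candidates. For a candidate $a$, let $f_a(Y)$ be $1$ if $a$ is an answer of $(X-Y)^+$, and $0$ otherwise. Then
$$\mathrm{val}(X-Y)=\sum_a f_a(Y).$$

*Step 1: the form of $f_a$.* An entry of $a$ may lie in a tail that exists only when a particular edge is deleted. Let $E_a$ be the set of these edges, so $|E_a|\leq k$. Let $\mathcal C_a$ be the family of sets $C\subseteq E$ with $|C|\leq n$ and $f_a(E\setminus C)=1$. We claim that
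$$f_a(Y)=1\iff E_a\subseteq Y\text{ and }Y\cap C=\emptyset\text{ for some }C\in\mathcal C_a.\tag{3}$$

Suppose $f_a(Y)=1$. Then $E_a\subseteq Y$. Let $C$ be the set of edges of $X$ in the image of a match witnessing $a$. Since $Y\subseteq E\setminus C$, this image is also a subgraph of $(X-(E\setminus C))^+$. Hence $C\in\mathcal C_a$.

Conversely, suppose the right side of (3) holds. Then the entries of $a$ belong to $(X-Y)^+$, and $X-(E\setminus C)$ arises from $X-Y$ by deleting edges. Lemma 6 gives $f_a(Y)=1$.

*Step 2: on small sets, $f_a$ depends on few edges.* We use the search tree for representative families (Monien 1985). Its root is $\emptyset$. At a node $Z\subseteq E$, choose a set $C_Z\in\mathcal C_a$ disjoint from $Z$, if there is one. If a set was chosen and $|Z|<h$, give $Z$ the children $Z\cup\{e\}$ for $e\in C_Z$. At most $1+n+\dots+n^h\leq(n+1)^h$ sets are chosen.

Let $|Y|\leq h$, and suppose $Y$ is disjoint from some member of $\mathcal C_a$. Walk down the search tree, keeping $Z\subseteq Y$. The set $C_Z$ always exists. If it contains some $e\in Y$, then $e\notin Z$, so $|Z|<h$ and we move to $Z\cup\{e\}$. The walk ends at a chosen set disjoint from $Y$.

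Let $K_a$ be the union of $E_a$ and the chosen sets. Then $|K_a|\leq\kappa$. By (3), for $|Y|\leq h$ the value $f_a(Y)$ depends only on $Y\cap K_a$.

*Step 3: choosing $J$.* Since $m>N$, the number of $h$-element sets contained in some $K_a$ is at most
$$(2m\Lambda)^k\kappa^h<\frac{m^{k+1}}{h^h}\leq\binom mh.$$
So some set $J$ of $h$ edges is contained in no $K_a$. For each candidate $a$, pick $e\in J\setminus K_a$. Then $f_a(Y)=f_a(Y\cup\{e\})$ for all $Y\subseteq J\setminus\{e\}$, and hence $\sum_{Y\subseteq J}(-1)^{|Y|}f_a(Y)=0$. Summing over $a$ gives (2). ∎

### 4.2 Closing fragments

Fragments with the same boundary can be completed to finite models in the same way. We avoid unwanted short cycles by exchanging edges between copies of a model, a technique used for finite query answering by Pratt-Hartmann (2009).

**Lemma 8.** *There is a triply exponential $\beta$ with the following property. For all good fragments $X,X'$ with $\partial X=\partial X'$, there are non-empty finite admissible models $G\supseteq X$ and $G'\supseteq X'$ such that*
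$$\#G-\#G'=\mathrm{val}(X)-\mathrm{val}(X')\qquad\text{and}\qquad|G|\leq\beta(|X|+1).$$

*Proof.* Start with the part of $X^+$ of depth at most $2n$, and let $p$ be its number of vertices. Its open ports are all at depth $2n$. Add isolated vertices until each sort occurs $p+1$ times as often as in the model $B$ of Theorem 1(c). Every sort receives at least one new vertex.

Next we fill the open ports with *provisional* edges. If $\rho$ and $\rho^-$ are both rigid, then $B$ has equally many ports $\rho$ and $\rho^-$. Our graph thus has equally many open ports of the two kinds, and we pair them arbitrarily. If only $\rho$ is rigid, we join each open port $\rho$ to a new vertex whose sort is in $\mathrm{dom}(\rho^-)$.

For each provisional edge $(u,\rho,v)$, written with $\rho$ rigid, take a fresh copy of $B$ and an edge $(u',\rho,v')$ in it. Replace these two edges by $(u,\rho,v')$ and $(u',\rho,v)$. The result is a model $G$ with at most $(p+1)|B|(1+D|B|)$ vertices. As $p\leq\Lambda|X|$, this gives the size bound.

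Let $Z$ be $G$ without the vertices of $X$. Removing the copies of $B$ from $Z$ leaves a forest. So a cycle of $Z$ either lies in one copy or crosses one from $v'$ to $u'$. In the second case, the crossing path and the deleted edge form a cycle of $B$. Either way, the cycle has length greater than $n$.

Obtain $G'$ from $G$ by replacing $X$ with $X'$. The truncated tails are reattached along a label-preserving bijection between the open ports of $X$ and of $X'$. Then $G'$ is a model, and removing $X'$ from it leaves the same graph $Z$.

Call a vertex of $G$ *inner* if it is a vertex of $X^+$ of depth at most $n$. Two facts follow from the construction.

1. The connected subgraphs with at most $n$ edges that contain an inner vertex are the same in $G$ and in $X^+$.
2. A connected subgraph of $G$ with at most $n$ edges that contains a non-inner vertex lies in $Z$.

The image of a forbidden pattern cannot meet $X$, by the first fact and goodness. It cannot lie in $Z$ either, since it would be acyclic, contrary to Theorem 1(b). So $G$ is admissible.

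The two facts also give $\#G=\mathrm{val}(X)+c$, where $c$ is the number of answers of $Z$ whose first entry is not inner. In the same way, $G'$ is admissible and $\#G'=\mathrm{val}(X')+c$, with the same $c$. ∎

*Proof of Theorem 2.* We show by induction on the number of edges that $\Phi(X)\in\mathbb L$ for every good fragment $X$. If $X$ has at most $N$ edges, split it into connected components. Otherwise, (2) expresses $\Phi(X)$ as an integer combination of the vectors $\Phi(X-Y)$ with $Y\neq\emptyset$. These fragments have fewer edges, and they are good by Lemma 6.

In particular, $(0,\#G)\in\mathbb L$ for every finite admissible model $G$. By Theorem 1(a), $(0,\alpha)\in\mathbb L$.

Conversely, let $(0,c)\in\mathbb L$. Collect the positive and the negative terms of an integer combination for $(0,c)$ into two disjoint unions $X$ and $X'$. They are good, $\partial X=\partial X'$, and $c=\mathrm{val}(X)-\mathrm{val}(X')$. By Lemma 8 and Theorem 1(a), $c$ is a difference of two finite values of $\mathrm{Sp}_{\mathcal T}(q)$. Hence $c\in\alpha\mathbb Z$. ∎

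## 5 Complexity of computing spectra

We begin with the periodic part of the spectrum.

**Theorem 3.** *Let $\mathcal K=(\mathcal T,\mathcal A)$ be an $\mathcal{ALCHIQ}$ KB with numbers in unary, and let $q$ be a connected, individual-free CCQ with $k\geq1$ counting variables.*

*(a) The period $\alpha$ is computable from $\mathcal T$ and $q$ in doubly exponential time.*

*(b) Deciding whether $\mathrm{Sp}_{\mathcal K}(q)$ has a finite value is in 2ExpTime, and in NP in data complexity.*

*(c) One can compute from $\mathcal T$ and $q$ a triply exponential number $b$ with the following property. If $\mathrm{Sp}_{\mathcal K}(q)$ has a finite minimum $m_0$, then $m_0\leq b(|\mathcal A|+1)^k$ and*
$$\{m_0+j\alpha\mid j\geq b\}\ \subseteq\ \mathrm{Sp}_{\mathcal K}(q)\cap\mathbb N\ \subseteq\ \alpha\mathbb N.$$

*Proof.* If $\Gamma$ has no sort, there is no finite value and all three parts are immediate. Assume it has one.

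(a) There are doubly exponentially many connected fragments with at most $N$ edges. Goodness and $\Phi(X)$ can be read off the part of $X^+$ of depth at most $2n$, because forbidden patterns have no match inside a tail. So we can list the generators $\Phi(X_1),\dots,\Phi(X_l)$ of $\mathbb L$ in doubly exponential time.

A basis of the integer solutions of a homogeneous linear system is computable in polynomial time (Schrijver 1986, Chapter 5). Apply this to $\sum_i x_i\,\partial X_i=0$. By Theorem 2, $\alpha$ is the greatest common divisor of the numbers $\sum_i x_i\,\mathrm{val}(X_i)$, as $x$ ranges over the basis.

(b) We claim that a finite value exists exactly when some good fragment containing $\mathcal A$ has only the individuals as vertices and at most one edge per role assertion. If a finite value exists, take a model from Theorem 1(a) and delete the superfluous edges, then the superfluous vertices. The result is good by Lemma 6. Conversely, Lemma 8 with $X'=X$ extends such a fragment $X$ to a finite admissible model.

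All these fragments can be examined in time doubly exponential in the input size. For fixed $\mathcal T$ and $q$, one can be guessed and checked in polynomial time.

(c) The model obtained in (b) has at most $\beta(|\mathcal A|+1)$ vertices, so $m_0\leq\beta^k(|\mathcal A|+1)^k$. The right inclusion follows from (1). The left inclusion is trivial if $\alpha=0$, in which case we take $b=\beta^k$.

Suppose $\alpha>0$. The computation in (a) and the extended Euclidean algorithm give integers $x_i$, with doubly exponentially many bits, such that $\sum_i x_i\Phi(X_i)=(0,\alpha)$. The positive and the negative terms form two fragments of triply exponential size. Lemma 8 then yields a triply exponential $t$ such that $t\alpha$ and $(t+1)\alpha$ belong to $\mathrm{Sp}_{\mathcal T}(q)$.

Every $j\geq t^2$ is a non-negative integer combination of $t$ and $t+1$. By (1), $m_0+j\alpha\in\mathrm{Sp}_{\mathcal K}(q)$ for all such $j$. Take $b=\max(\beta^k,t^2)$. ∎

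Thus, for fixed $\mathcal T$ and $q$, the ABoxes give only finitely many spectra up to translation. Moreover, only finitely many membership questions remain.

**Theorem 4.** *Problem 1 is computable for $\mathcal{ALCHIQ}$ KBs and connected, individual-free CCQs.*

*Proof.* Membership of a number $m\in\mathbb N$ in $\mathrm{Sp}_{\mathcal K}(q)$ is decided by running two searches in parallel, as in Rudolph and Glimm (2010). The first looks for a finite $\Gamma$-model as in Theorem 1(a) with count $m$. The second looks for a first-order refutation of the sentence stating that $\mathcal K$ holds, its individuals are distinct, and $q$ has exactly $m$ answers. Exactly one search succeeds.

Disjoint unions show that $\infty\in\mathrm{Sp}_{\mathcal K}(q)$ exactly when $\mathcal K$ is satisfiable and $q$ has an answer in some model of $\mathcal T$. To test the latter, try each identification of the variables of $q$ and check the resulting ABox for satisfiability with $\mathcal T$.

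The algorithm is now as follows. If $\mathcal K$ is unsatisfiable, report the empty spectrum. If it is satisfiable but there is no finite value, return $(\emptyset,\infty,0)$. Otherwise, compute $\alpha$ and $b$, find $m_0$ by membership tests, and set $M=m_0+b\alpha$. Let $S$ consist of the members of the spectrum in $\{m_0,\dots,M\}\cup\{\infty\}$. By Theorem 3(c), the triple $(S,M,\alpha)$ is correct. ∎

The doubly exponential bounds of Theorem 3 have matching lower bounds.

**Theorem 5.** *For $\mathcal{ALCIF}$ TBoxes, the empty ABox, and connected, individual-free CCQs with one counting variable, the following problems are 2ExpTime-hard under polynomial-time Turing reductions: deciding whether the spectrum has a finite value, and deciding whether $\alpha=1$.*

*Proof.* Entailment of an individual-free Boolean CQ $p$ by an $\mathcal{ALCI}$ KB of the form $(\mathcal T,\{\mathsf A_0(a)\})$ is 2ExpTime-hard (Lutz 2007). A CQ is entailed exactly when all its connected components are, so we may take $p$ connected. We also assume that $\mathcal T$ consists of propositional inclusions and axioms $\mathsf A\sqsubseteq\forall r.\mathsf B$ and $\mathsf A\sqsubseteq\exists r.\mathsf B$.

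Introduce fresh roles $s,t$ and fresh concept names $\mathsf D_0,\mathsf D_1,\mathsf D_2,\mathsf{Root},\mathsf{First},\mathsf Z$, as well as $\mathsf{In}_r$ for each role $r$ of $\mathcal T$. Write $\mathsf D$ for $\mathsf D_0\sqcup\mathsf D_1\sqcup\mathsf D_2$, and read indices modulo 3.

The TBox $\mathcal T'$ makes the $\mathsf D_i$ pairwise disjoint, and likewise $\mathsf{Root}$ and the $\mathsf{In}_r$. It contains $\mathsf D\sqsubseteq\mathsf Z$. It contains the propositional and universal axioms of $\mathcal T$, with $\mathsf D$ added as a conjunct on the left. For each $\mathsf A\sqsubseteq\exists r.\mathsf B$ in $\mathcal T$ and each $i$, it contains
$$\mathsf D_i\sqcap\mathsf A\sqsubseteq\exists r.(\mathsf B\sqcap\mathsf D_{i+1}\sqcap\mathsf{In}_r),\qquad \mathsf D_{i+1}\sqcap\mathsf{In}_r\sqsubseteq{\leq}1\,r^-.\mathsf D_i.$$
Finally, it contains
$$\mathsf{Root}\sqsubseteq\mathsf D_0\sqcap\mathsf A_0\sqcap\exists s.(\mathsf{Root}\sqcap\neg\mathsf{First}),\qquad\top\sqsubseteq{\leq}1\,s^-.\top,\qquad\top\sqsubseteq\exists t.(\mathsf{Root}\sqcap\mathsf{First}).$$
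Let $q=p\wedge\mathsf Z(z)$, where the counting variable $z$ is a variable of $p$.

The last three axioms force infinitely many instances of $\mathsf{Root}$. Call $d\in\mathsf D_i$ a parent of $e\in\mathsf D_{i+1}\sqcap\mathsf{In}_r$ if $r(d,e)$ holds. Each element has at most one parent, and roots have none. So distinct roots have disjoint sets of descendants. Each such set, with its root, induces a model of $\mathcal T$ in which $\mathsf A_0$ is non-empty. If $p$ is entailed, every model of $\mathcal T'$ therefore has infinitely many answers, and $\alpha=0$.

If $p$ is not entailed, unravel a countermodel from $a$ into a tree. Label each node with $\mathsf Z$, its depth modulo 3, and its incoming role. Join the roots of countably many copies into an $s$-chain, and add $t$-edges from all elements to the first root. This gives a model of $\mathcal T'$ with count $0$. Adding a copy of $q$ outside $\mathsf D$, again with $t$-edges to the first root, gives a model with count $1$. So there is a finite value, and $\alpha=1$. ∎

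## 6 The case of partially finite entailment

*Partially finite entailment* asks whether a query holds in all models of a KB in which a given concept name $\mathsf{Fin}$ is finite (Gogacz et al. 2026). Our constructions allow additional forbidden patterns, so they also solve this problem.

**Corollary 1.** *Partially finite entailment of individual-free unions of Boolean CQs by $\mathcal{ALCHIQ}$ KBs, with numbers in unary, is 2ExpTime-complete. It is in coNP in data complexity.*

*Proof.* A countermodel falsifies one connected component of each CQ in the union. We try every choice of components. Take the CCQ $\mathsf{Fin}(z)$, add the symbols of the union to the signature, and increase $n$ to at least the size of the union. In Lemma 1, additionally forbid each pattern whose interpretation satisfies a chosen component.

The non-empty admissible $\Sigma$-models with finite count that contain $\mathcal A$ are then exactly the countermodels for this choice. Lemmas 2–8 hold for any set of forbidden patterns, so the test of Theorem 3(b) applies. For hardness, a fresh name $\mathsf{Fin}$ gives ordinary entailment (Lutz 2007). ∎

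## 7 Conclusion

The spectrum of a connected, individual-free CCQ over an $\mathcal{ALCHIQ}$ KB can be computed. Its period comes from integer linear algebra on fragments of exponential size, even though the models themselves may be infinite and of unbounded degree.

Our procedure for the finitely many values below the periodic part has no time bound, and we leave the data complexity of computing the entire spectrum open. It would also be interesting to allow transitive roles in the query. Spectra then remain closed under addition, but matches no longer use a bounded number of edges, which Lemma 7 requires.

## References

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

Bienvenu, M.; Manière, Q.; and Thomazo, M. 2020. Answering Counting Queries over DL-Lite Ontologies. In *IJCAI*.

Bienvenu, M.; Manière, Q.; and Thomazo, M. 2022. Counting Queries over $\mathcal{ELHI}_\bot$ Ontologies. In *KR*.

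Böker, J.; Härtel, L.; Runde, N.; Seppelt, T.; and Standke, C. 2024. The Complexity of Homomorphism Reconstructibility. In *STACS*.

Calvanese, D. 1996. Finite Model Reasoning in Description Logics. In *KR*.

Calvanese, D.; Corman, J.; Lanti, D.; and Razniewski, S. 2020. Counting Query Answers over a DL-Lite Knowledge Base. In *IJCAI*.

Gervens, T.; Grohe, M.; Härtel, L.; and da Silva Fonseca, P. 2026. The Complexity of Homomorphism Reconstruction Revisited. arXiv:2602.12780.

Glimm, B.; Horrocks, I.; Lutz, C.; and Sattler, U. 2008. Conjunctive Query Answering for the Description Logic $\mathcal{SHIQ}$. *JAIR*, 31.

Gogacz, T.; Murlak, F.; Przybyłko, M.; Rogova, A.; and Skrzypczak, M. 2026. Partially Finite Model Reasoning in Description Logics. arXiv:2604.25549.

Horrocks, I.; and Tessaris, S. 2000. A Conjunctive Query Language for Description Logic ABoxes. In *AAAI*.

Kopczyński, E.; and Tan, T. 2015. Regular Graphs and the Spectra of Two-Variable Logic with Counting. *SIAM J. Comput.*, 44(3).

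Kostylev, E. V.; and Reutter, J. L. 2015. Complexity of Answering Counting Aggregate Queries over DL-Lite. *J. Web Semant.*, 33.

Lutz, C. 2007. Inverse Roles Make Conjunctive Queries Hard. In *DL*, CEUR-WS 250.

Lutz, C.; Sattler, U.; and Tendera, L. 2005. The Complexity of Finite Model Reasoning in Description Logics. *Inf. Comput.*, 199.

Manière, Q.; and Przybyłko, M. 2025. Spectra of Cardinality Queries over Description Logic Knowledge Bases. In *AAAI*. arXiv:2412.12929.

Margulis, G. A. 1982. Explicit Constructions of Graphs without Short Cycles and Low Density Codes. *Combinatorica*, 2.

Monien, B. 1985. How to Find Long Paths Efficiently. *Ann. Discrete Math.*, 25.

Pratt-Hartmann, I. 2009. Data-Complexity of the Two-Variable Fragment with Counting Quantifiers. *Inf. Comput.*, 207(8).

Rudolph, S.; and Glimm, B. 2010. Nominals, Inverses, Counting, and Conjunctive Queries or: Why Infinity is your Friend! *JAIR*, 39.

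Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

## Appendix: Proofs for Section 3

Lemmas 1 and 4 use the same construction. Suppose we have finitely many vertex colours and edge colours. The edge colours carry a fixed-point-free involution, and each prescribes the colour of its source. Each vertex colour has constraints of the form "at least $j$" or "at most $j$ outgoing edges have a colour in $W$". The numbers $j$ attached to one vertex colour sum to at most $d$.

**Lemma 9.** *There is a schema of degree at most $d$, whose sorts and labels are annotated colours, such that:*

- *every coloured graph satisfying the constraints can be annotated to become a model;*
- *every model satisfies the constraints, when edges with different labels are counted separately.*

*If there are $c$ colours, the schema is computable in time polynomial in the input and in $(c(d+1))^{d+1}$.*

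*Proof.* The labels are the triples $(\gamma,i,j)$, where $\gamma$ is an edge colour and $0\leq i,j\leq d$. The inverse of $(\gamma,i,j)$ is $(\gamma^-,j,i)$, and the label is rigid if $i>0$.

A sort consists of a vertex colour and a set of rigid labels with that source colour and pairwise distinct numbers $i$. The colours of these labels, counted with multiplicity, must satisfy the constraints of the vertex colour.

The domain of a rigid label consists of the sorts listing it. The domain of $(\gamma,0,j)$ is empty if an at-most constraint of the source colour of $\gamma$ counts $\gamma$. Otherwise it consists of all sorts of that colour. Every model then satisfies the constraints.

Conversely, take a graph satisfying the constraints. Each vertex selects all outgoing edges counted by its at-most constraints, and $j$ witnesses for each constraint "at least $j$". The two directions of a loop are treated separately. At most $d$ edges are selected. The vertex numbers them starting from 1, and gives its other edges the number 0. Label each edge with its colour and the numbers received at its two ends. This gives a model. ∎

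**Proof of Lemma 1.** After naming subconcepts, $\mathcal T$ consists of role inclusions, propositional inclusions, and axioms $\mathsf A\sqsubseteq{\geq}j\,r.\mathsf B$ with $j\geq1$ or $\mathsf A\sqsubseteq{\leq}j\,r.\mathsf B$ with $j\geq0$. Every original model expands to a model of this normal form, and every model of the normal form is an original model. Call a set of roles *closed* if it is closed under the role inclusions and their inverses.

A vertex colour is a pair $(t,O)$. Here $t$ is a set of concept names satisfying the propositional inclusions. The set $O$ describes the loops at the element, and is a closed set of roles with $O=O^-$.

An edge colour is a tuple $(c,R,c',\sigma)$, where $c$ and $c'$ are vertex colours, $R$ is a non-empty closed set of roles, and $\sigma$ is a sign. Its inverse is $(c',R^-,c,-\sigma)$. A coloured graph $G$ describes an interpretation $\mathcal I(G)$: concept names and loops are read from vertex colours, and the other role atoms from edge colours.

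Each axiom $\mathsf A\sqsubseteq{\geq}j\,r.\mathsf B$ or $\mathsf A\sqsubseteq{\leq}j\,r.\mathsf B$ with $\mathsf A\in t$ gives the corresponding constraint for $(t,O)$. It counts the edges with $r\in R$ whose target satisfies $\mathsf B$. If $r\in O$ and $\mathsf B\in t$, we replace $j$ by $j-1$. Colours that receive a negative upper bound are discarded.

Let $\Sigma$ be the schema from Lemma 9. It has exponential size and polynomial degree. Let $\mathcal F$ consist of the patterns with a loop or two parallel edges. In an admissible $\Sigma$-model $G$, distinct edges at a vertex lead to distinct other vertices, so $\mathcal I(G)\models\mathcal T$. Conversely, a model of $\mathcal T$ gives a coloured graph satisfying the constraints, with one arbitrarily signed edge for each related pair of distinct elements.

Let $\mathcal Q$ consist of the pairs $(L,\bar x)$ such that $L$ is a pattern and $\bar x$ is an answer to $q$ in $\mathcal I(L)$. Graph homomorphisms induce homomorphisms of the described interpretations. Conversely, a homomorphism from $q$ to $\mathcal I(G)$ needs at most one edge per atom, and so uses a connected subgraph with at most $n$ edges. Thus $G$ and $\mathcal I(G)$ have the same answers. ∎

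**Proof of Lemma 4.** A *branch* of a tree consists of its root, one edge at the root, and the subtree below that edge. A vertex colour is a pair $(s,t)$, where $s$ is a sort of $\Sigma'$ and $t$ is a set of trees. We require that a tree belongs to $t$ exactly when its root has sort $s$ and all its branches belong to $t$. Edge colours are triples $(c,\rho,c')$ respecting the domains of $\Sigma'$. The constraints of $(s,t)$ are as follows.

- For each port $\rho$ of $s$, there is exactly one outgoing $\rho$-edge.
- Consider a one-branch tree with root sort $s$, first label $\rho$ and remaining subtree $\tau$. If it belongs to $t$, at least one $\rho$-edge leads to a vertex recording $\tau$. Otherwise, none does.

There are exponentially many trees. So Lemma 9 gives a schema $\Gamma_0$ of doubly exponential size and exponential degree.

Colouring a $\Sigma'$-model with its actual types satisfies the constraints. Conversely, erasing the annotations of a $\Gamma_0$-model gives a $\Sigma'$-model, by the first constraint. Erasing may merge parallel edges, which does not affect matches. Induction on trees, using the second constraint and the condition on branches, shows that a tree is recorded at a vertex exactly when it has a match there. ∎

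**Proof of Lemma 5.** We use the linear systems of finite model reasoning (Calvanese 1996; Lutz, Sattler, and Tendera 2005). For a vector $x$ of natural numbers indexed by sorts, put $x(\rho)=\sum_{s\in\mathrm{dom}(\rho)}x_s$. A finite model with $x_s$ vertices of each sort $s$ exists exactly when:

1. $x(\rho)=x(\rho^-)$ whenever $\rho$ and $\rho^-$ are both rigid;
2. $x(\rho)>0$ implies $x(\rho^-)>0$ whenever $\rho$ is rigid.

Indeed, the required bijections and functions can be chosen independently of each other.

Start with the safe sorts. Repeatedly delete a sort if its coordinate is zero in all non-negative rational solutions of the first condition over the remaining sorts. Also delete a sort if it has a port $\rho$ such that no sort of $\mathrm{dom}(\rho^-)$ remains. No useful sort is ever deleted.

When the process stops, a sum of solutions is positive on all remaining sorts, and it satisfies the second condition too. After scaling it to integers, we see that exactly the useful sorts remain. By linear programming, the process takes time polynomial in the size of $\Gamma_0$, and it gives a positive integer solution with polynomially many bits in that size. We obtain a model $B_0$ of triply exponential size that uses exactly the useful sorts.

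We remove short cycles using the matrix construction of Margulis (1982). Let $B_0$ have $m$ edges, and assume $m\geq1$, as otherwise we are done. The matrices
$$U=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence so do the matrices $g_i=U^iVU^{-i}$ for $1\leq i\leq m$, whose entries are $O(m^2)$. A non-empty reduced word of length at most $n$ in the $g_i$ is a non-identity matrix with entries bounded by $(2m)^{O(n)}$. All these words therefore remain different from the identity modulo some $\mu\leq(2m)^{O(n)}$.

Let $B$ have vertex set $B_0\times\mathrm{SL}_2(\mathbb Z/\mu\mathbb Z)$, with sorts inherited from $B_0$. If the $i$-th edge of $B_0$ is $(u,\rho,v)$, add the edges $((u,g),\rho,(v,gg_i))$ for all $g$. Every port is filled exactly once, so $B$ is a model, and its size is triply exponential. A cycle of length at most $n$ would give a non-empty reduced word of that length equal to the identity modulo $\mu$. So there is no such cycle. ∎
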